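# The Welfare Cost of Dynamic Pricing: Sharp Asymptotics of the Pareto Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gallego (2019) showed that, when capacity is scarce, the revenue–surplus Pareto frontier between the firm's optimum and the central planner's optimum has length $o(n)$ in a system of scale $n$. We find the exact asymptotics of this length for a single product with Poisson demand and a finite arrival rate. We assume that the revenue rate is three times continuously differentiable near the market-clearing sales rate, has a negative second derivative there, and lies strictly below its tangent at that rate. When capacity is strictly scarce, the length and the deadweight loss converge to finite positive limits, with no normalization by $n$. When capacity approaches the unconstrained monopoly quantity, both are asymptotic to the monopoly price times the mean idle capacity of an Erlang loss system. At the monopoly quantity itself they are of order $\sqrt n$, with an explicit constant. Without smoothness or concavity, we give a necessary and sufficient condition for the length to be $o(n)$.

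**Keywords:** dynamic pricing • revenue management • social welfare • Pareto efficiency • Erlang loss formula

## 1. Introduction

Airlines, hotels, and venues sell fixed capacity at prices that respond to the remaining inventory. A regulator of such a firm would like to know how much welfare is lost because prices are chosen to maximize revenue. Chen and Gallego (2019) gave a reassuring answer. Their Theorem 1 states that if capacity does not exceed demand at the monopoly price and the revenue rate is concave, then the segment of the Pareto frontier joining the firm's allocation to the planner's has length $o(n)$.

This leaves the size of the loss open, and the size matters. A fixed price typically loses an amount of order $\sqrt n$, so an $o(n)$ bound cannot tell whether the firm's objective costs society more or less than a failure to adjust prices. Nor does it say how scarce capacity must be for the two objectives to agree.

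### 1.1. Contributions and Main Results

Let $c$ be the capacity and $T$ the horizon, which serves as the scale $n$. Let $\hat p$ and $\hat q$ be the unconstrained monopoly price and sales rate. Write $L$ for the length of the segment and $D$ for the deadweight loss of the firm's policy. Our first two results assume that the revenue rate is *regular* at the limit of $c/T$: it is locally smooth, has a negative second derivative, and lies strictly below its tangent (Definition 1).

First, if $c/T\to\rho<\hat q$, the segment converges after an explicit translation, and $L$ and $D$ have finite positive limits (Theorem 1). The total loss therefore stays bounded as the market grows.

Second, if $c/T\to\hat q$, then
$$L\sim D\sim \hat p\;\mathbb E[c-N\mid N\le c],\qquad N\sim\mathrm{Pois}(\hat qT)$$
(Theorem 2 and Corollary 1). The demand curve enters only through $\hat p$ and $\hat q$. The formula covers the whole transition from bounded to linear growth, and at $c=\hat qT$ it gives about $0.798\,\hat p\sqrt c$.

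Third, we characterize when $L=o(T)$, without smoothness or concavity (Proposition 3). Regularity is a local requirement that Chen and Gallego do not impose, but some curvature is necessary. We give a concave revenue rate with scarce capacity for which $L$ grows linearly, so the concavity in their theorem must be read as strict.

Section 2 presents the model and an approximation of the optimal policy. Section 3 studies the frontier, and Section 4 removes the smoothness assumption. Proofs are in the appendix.

### 1.2. Literature Review

One stream of literature concerns the welfare effects of revenue maximization. McAfee and te Velde (2008) show that the firm's policy is efficient under constant elasticity demand. Aggarwal et al. (2009) and Abhishek and Hajek (2010) study the efficiency loss of optimal auctions. The closest work is Chen and Gallego (2019), whose frontier we study. Their Proposition 8 expresses the surplus under exponential demand as a truncated Poisson mean, using the solution of Gallego and van Ryzin (1994). We show that this mean governs the loss for general regular demand. To our knowledge, their $o(n)$ bound has not previously been sharpened for general demand.

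A second stream studies a single objective in large systems. Relative to the fluid bound, a fixed price loses $O(\sqrt n)$ (Gallego and van Ryzin 1994) and re-solving loses $O(\log n)$ (Jasin 2014). Wang and Wang (2022) prove that re-solving is within $O(1)$ of the optimal policy and that the fluid gap is logarithmic, excluding the case $c=\hat qT$. Their result makes a bounded frontier plausible under strict scarcity, but it gives neither a limit nor the critical behavior. Atar and Reiman (2012) work at the diffusion scale. Abdallah and Reed (2026) approximate optimal values and policies in three inventory regimes, and Ekbatani (2026) studies run-out pricing with fixed inventory. Arlotto et al. (2026) compare the distributions generated by reoptimized and optimal knapsack policies.

Our problem differs in that we evaluate the exact optimizer of one objective under another objective. We borrow two tools. The martingale behavior of inventory divided by time-to-go is used by Jasin (2014) and Wang and Wang (2022). Comparison arguments are standard for monotone difference schemes (Crandall and Majda 1980) and in online selection (e.g., Seksenbayev 2018).

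## 2. Dynamic Pricing for Revenue and Welfare

### 2.1. Revenue and Consumers' Surplus

At price $p\ge0$, sales occur at rate $d(p)$. Throughout, $d$ is continuous, integrable, and strictly decreasing where it is positive, with $\lambda=d(0)\in(0,\infty)$. This excludes constant elasticity demand, whose frontier is a single point. Let $P=d^{-1}$. At sales rate $q\in[0,\lambda]$, revenue, welfare, and consumers' surplus accrue at rates
$$g(q)=qP(q),\qquad U(q)=\int_0^qP(w)\,dw,\qquad s(q)=U(q)-g(q).$$
These functions are continuous and nonnegative, and they vanish at zero. The function $U$ is strictly increasing and strictly concave. Let $\hat q\in(0,\lambda)$ be the largest maximizer of $g$, and let $\hat p=P(\hat q)$.

We write $t$ for the time-to-go and $X_t$ for the inventory, so $X_T=c$. A policy chooses a nonanticipating sales intensity $Q_t\in[0,\lambda]$, with $Q_t=0$ when $X_t=0$. Scaling the arrival rate is equivalent to scaling the horizon, so we fix $d$ and let $T$ grow.

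### 2.2. Optimal Policies: Stochastic Case

For $\pi\in[0,1]$, let $f=f_\pi=\pi g+(1-\pi)s$. The firm has $\pi=1$ and the planner has $\pi=1/2$. The optimal value $F(t,x)$ of $\mathbb E\int f(Q)$ solves
$$\partial_tF(t,x)=H(z_x(t)),\qquad H(z)=\max_{0\le q\le\lambda}\{f(q)-zq\},\tag{1}$$
with $F(0,x)=F(t,0)=0$. Here $z_x(t)=\Delta F(t,x)$, and $\Delta$ denotes the backward difference in $x$. Let $q_x(t)$ be the smallest maximizer in (1), with $q_0=0$. By Dynkin's formula, every policy satisfies
$$F(T,c)-\mathbb E\int_0^Tf(Q_t)\,dt=\mathbb E\int_0^T\mathbf 1_{\{X_t\ge1\}}\big[H(z_{X_t}(t))-f(Q_t)+z_{X_t}(t)Q_t\big]dt,\tag{2}$$
so $Q_t=q_{X_t}(t)$ is optimal.

Let $\bar f$ be the least concave nondecreasing majorant of $f$ on $[0,\infty)$. The following facts are essentially those of Gallego and van Ryzin (1994). We include a proof because we do not assume concavity.

**Lemma 1.** *(a) The marginal value $z_x(t)$ is nonnegative, strictly increasing in $t$, and nonincreasing in $x$. All optimal policies yield the same expected revenue $V_\pi$ and the same expected surplus $S_\pi$.*

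*(b) If $t\to\infty$ and $x/t\to\xi\in(0,\infty)$, then $F(t,x)/t\to\bar f(\xi)$.*

### 2.3. Optimal Policies: Erlang Approximation

**Definition 1.** A continuous function $f$ on $[0,\lambda]$ is *regular at* $\rho\in(0,\lambda)$ if it is $C^3$ near $\rho$, $f'(\rho)\ge0$, $f''(\rho)<0$, and
$$f(q)<f(\rho)+f'(\rho)(q-\rho)\quad\text{for all }q\ne\rho .$$

The last condition is automatic for $g$ if $g''(\rho)<0$, $\rho\le\hat q$, and $g$ is concave on $[0,\hat q]$ with a unique maximizer. For linear, exponential, and logit demand, $g$ is regular at every $\rho\in(0,\hat q]$.

For $0<\mu<\infty$ and $N\sim\mathrm{Pois}(\mu t)$, define
$$u_\mu(t,x)=\mu\,\frac{\Pr(N\le x-1)}{\Pr(N\le x)},\qquad m_\mu(t,x)=\mathbb E[x-N\mid N\le x]=x-tu_\mu(t,x).$$
Thus $m_\mu$ is the mean number of idle servers in an Erlang loss system with $x$ servers and offered load $\mu t$. We also set $u_\infty(t,x)=x/t$ and $m_\infty=0$.

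**Proposition 1.** *Let $f=f_\pi$ be regular at $\rho$. Put $\mu=\infty$ if $f'(\rho)>0$, and $\mu=\rho$ if $f'(\rho)=0$. There are $\eta,C,t_0>0$ such that*
$$|q_x(t)-u_\mu(t,x)|\le C\,\frac{\log t}{t}\qquad\text{whenever } t\ge t_0\text{ and }|u_\mu(t,x)-\rho|\le\eta .$$

The error is far smaller than the random fluctuations of the sales rate, which are of order $t^{-1/2}$. This allows us to evaluate the optimal policy under any other smooth objective $h$.

**Proposition 2.** *In the setting of Proposition 1, let $h$ be continuous on $[0,\lambda]$ and $C^3$ near $\rho$. Put $y=u_\mu(T,c)$ and $m=m_\mu(T,c)$. For large $T$ and $y$ in a neighborhood of $\rho$, the optimal policy satisfies*
$$\mathbb E\int_0^Th(Q_t)\,dt=Th(y)+\tfrac12\,y\,h''(y)\log T+R,\qquad |R|\le C\log^2(2+m),\tag{3}$$
*where $C$ does not depend on $(T,c)$. If $\mu=\infty$, then $R$ converges as $T\to\infty$ and $c/T\to\rho$.*

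When $\mu=\infty$, the two leading terms of (3) do not depend on the objective that the policy maximizes. They cancel when the firm is compared with the planner.

## 3. Pareto Efficiency

The points $(V_\pi,S_\pi)$ trace the Pareto frontier (Chen and Gallego 2019, Proposition 5). Let $L$ be the length of the segment $\pi\in[1/2,1]$. Define the firm's gain, the consumers' loss, and the deadweight loss by
$$\Gamma_V=V_1-V_{1/2},\qquad \Gamma_S=S_{1/2}-S_1,\qquad D=\Gamma_S-\Gamma_V .$$
Since $V_\pi$ is nondecreasing and $S_\pi$ is nonincreasing in $\pi$,
$$0\le D\le\Gamma_S\le L\le\Gamma_S+\Gamma_V.\tag{4}$$

### 3.1. Asymptotic Analysis under Scarce Capacity

Write $a_h=Th(c/T)+\frac{c}{2T}h''(c/T)\log T$.

**Theorem 1.** *Suppose $g$ is regular at $\rho<\hat q$. Let $T\to\infty$ and $c/T\to\rho$.*

1. *For each $\pi\in[1/2,1]$, the point $(V_\pi-a_g,\,S_\pi-a_s)$ converges.*
2. *The length and the deadweight loss converge: $L\to L_\infty(\rho)$ and $D\to D_\infty(\rho)$, where $0<D_\infty(\rho)\le L_\infty(\rho)<\infty$.*
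3. *If $\pi_0<1/2$ and $f_{\pi_0}$ is regular at $\rho$ with $f_{\pi_0}'(\rho)>0$, then part 1 holds on $[\pi_0,1]$, and the length of that segment has a finite limit.*

In a large system, the segment moves outward while its shape settles down. Because the limits are positive, the order of the bound cannot be improved for any regular demand function.

Part 3 covers objectives that favor consumers. It applies to every $\pi_0>1/3$ for linear demand and every $\pi_0>0$ for exponential demand. If $s$ is strictly concave with $s''(\rho)<0$, which is a decreasing hazard rate condition, it applies to the entire frontier.

### 3.2. Asymptotic Analysis near Critical Capacity

The next theorem is uniform in the capacity.

**Theorem 2.** *Suppose $g$ is regular at $\hat q$, and let $m=m_{\hat q}(T,c)$. There is a neighborhood $\mathcal K$ of $\hat q$ such that, uniformly over $T\ge2$ and $c/T\in\mathcal K$,*
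$$\Gamma_S=T\Big[s\Big(\frac cT\Big)-s\Big(\frac{c-m}T\Big)\Big]+O(\log^2(2+m)),$$
$$\Gamma_V=T\Big[g\Big(\frac{c-m}T\Big)-g\Big(\frac cT\Big)\Big]+O(\log^2(2+m)).$$
*Consequently,*
$$D=\int_{c-m}^{c}P(x/T)\,dx+O(\log^2(2+m)).$$
*If in addition $P$ is $C^3$ with $P'<0$ on $(0,\lambda)$, and $g''<0$ on $(0,\hat q]$, then $\mathcal K$ can be any compact subset of $(0,\lambda)$.*

Up to the stated error, the firm produces the allocation of a planner who has discarded $m$ units. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 1.** *Suppose $g$ is regular at $\hat q$. If $T\to\infty$ and $c/T\to\hat q$, then $L\sim D\sim\hat p\,m_{\hat q}(T,c)$ and $\Gamma_V=o(L)$. In particular:*

1. *If $(c-\hat qT)/\sqrt{\hat qT}\to\theta\in\mathbb R$, then $L\sim\hat p\sqrt c\,\big(\theta+\phi(\theta)/\Phi(\theta)\big)$.*
2. *If $\sqrt T\ll\hat qT-c\ll T$, then $L\sim\hat p\,c/(\hat qT-c)$.*

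*Moreover, as $\rho\uparrow\hat q$, both $L_\infty(\rho)$ and $D_\infty(\rho)$ equal $\hat p\hat q/(\hat q-\rho)+O(\log^2(\hat q-\rho))$.*

The condition $c\le\hat qT$ of Chen and Gallego thus contains every order of loss from a constant to $\sqrt T$. Near critical capacity, almost none of the consumers' loss is transferred to the firm. The firm's gain is negligible because its marginal revenue is close to zero, while each unsold unit is worth about $\hat p$ to society.

### 3.3. An Example

Let $d(p)=e^{-p}$, so that $\hat q=1/e$ and $s(q)=q$. For $\pi\in[1/2,1]$, put $\alpha=(1-\pi)/\pi$ and $\mu_\alpha=e^{\alpha-1}$. Equation (1) is solved by $F(t,x)=\pi\log\sum_{i\le x}(\mu_\alpha t)^i/i!$, and $S_\pi=c-m_{\mu_\alpha}(T,c)$. Taking limits gives
$$L_\infty(\rho)=\int_0^1\frac{\rho\,\mu_\alpha\sqrt{1+\alpha^2}}{(\mu_\alpha-\rho)^2}\,d\alpha,\qquad D_\infty(\rho)=\frac{e\rho}{1-e\rho}-\log\frac{1-\rho}{1-e\rho}.$$
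At $\rho=1/4$, the ratio on the diagonal of Table 2 in Chen and Gallego (2019), $D_\infty\approx1.27$. The limiting loss over the whole horizon is less than the market-clearing price of one unit, $\log4\approx1.39$.

## 4. When Does the Frontier Shrink?

We now use only the assumptions of Section 2.1.

**Proposition 3.** *Let $T\to\infty$ and $c/T\to\rho\in(0,\lambda)$. If $\bar g$ is affine on a neighborhood of $\rho$, then $\liminf L/T\ge\liminf D/T>0$. Otherwise, $L/T\to0$.*

For an example, take $\lambda=1$ and
$$g(q)=q+\tfrac14-4\big((\tfrac14-q)^+\big)^2-5\big((q-\tfrac12)^+\big)^2 .$$
This function is concave and continuously differentiable, $P(q)=g(q)/q$ decreases strictly from $3$ to $0$, and $\hat q=0.6$. At $c/T=1/3$ capacity is scarce, yet $L$ grows linearly. The firm alternates between rates of at most $1/4$ and at least $1/2$. This costs it nothing to first order, but it misallocates units among customers.

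## 5. Conclusion and Future Research

For regular demand, the welfare cost of revenue-maximizing dynamic pricing converges to a constant under strict scarcity and follows an Erlang formula near critical capacity. Two questions remain open. One is the rate at kinks of $g$ and at isolated zeros of $g''$, where Proposition 3 gives only $o(T)$. The other is the network problem, to which our one-dimensional comparison argument does not directly extend.

## Appendix. Proofs

Constants $C,\gamma>0$ may change from line to line and never depend on $(t,x,T,c)$.

### A.1. Proof of Lemma 1

(a) Let $w_x=H(z_x)$ and $w_0=0$, so that $\dot z_x=w_x-w_{x-1}$. The function $H$ is Lipschitz, and the envelope theorem gives $\dot w_x=-q_x\dot z_x$ almost everywhere. Hence
$$\ddot z_x=-q_x\dot z_x+q_{x-1}\dot z_{x-1},$$
where the last term is absent for $x=1$. Also, $\dot z_1(0)=H(0)>0$ and $\dot z_x(0)=0$ for $x\ge2$. Thus $\dot z_1>0$.

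Suppose $\dot z_1,\dots,\dot z_{x-1}$ are positive for $t>0$. Their sum $w_{x-1}$ is then positive, which forces $q_{x-1}>0$, and so $\dot z_x>0$ for $t>0$. It follows that $z_x\ge0$. It also follows that $H(z_x)>H(z_{x-1})$, and hence $z_x<z_{x-1}$, for $t>0$.

The maximizer defining $H(z)$ is unique except at countably many $z$. It is therefore unique along $z_x(t)$ except at countably many $t$. By (2), all optimal policies use the rate $q_{X_t}(t)$ almost everywhere.

(b) Expected sales are at most $x$, so Jensen's inequality gives $F(t,x)\le t\bar f(x/t)$. For $\xi'<\xi$, the value $\bar f(\xi')$ is attained by a mixture of two rates with mean at most $\xi'$. Use these rates in turn for the corresponding fractions of the horizon. The probability of a stockout tends to zero, so $\liminf F/t\ge\bar f(\xi')$. Let $\xi'\uparrow\xi$. ∎

### A.2. Properties of the Erlang Rate

We drop the subscript $\mu$ and put $v(t,x)=\min\{x/t,\mu\}$.

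**Lemma 2.** *For $t>0$ and $x\ge1$:*

*(a) $\partial_tu=-u\,\Delta u$, $\ \partial_tm=-u\,\Delta m$, and $t\Delta u=1-\Delta m\in[0,1]$.*

*(b) If $\mu<\infty$, then $\Delta m\le(1+m)/\sqrt{tu}$ and*
$$m(\mu t-x+1+m)\le x\le m(\mu t-x+2+2m).$$

*(c) $0\le v-u\le C/\sqrt t$ for $t\ge1$.*

*Proof.* The case $\mu=\infty$ is immediate. Otherwise, write $u=\mu E_{x-1}/E_x$ with $E_x=\sum_{i\le x}(\mu t)^i/i!$. Differentiation gives both equations in (a). Since $tu=\mathbb E[N\mid N\le x]$, we have $\Delta u\ge0$.

Let $Z$ be distributed as $x-N$ given $N\le x$. From $\mathbb E[N(N-1)\mid N\le x]=t^2u(t,x)u(t,x-1)$ we obtain $\operatorname{Var}Z=tu\,\Delta m$. Hence $\Delta m\ge0$, which completes (a).

Given $Z\ge k$, the variable $Z-k$ has mean $m(t,x-k)\le m$. Therefore
$$\tfrac12\mathbb E[Z(Z-1)]=\sum_{k\ge1}\mathbb E(Z-k)^+\le m\sum_{k\ge1}\Pr(Z\ge k)=m^2 .$$
So $\operatorname{Var}Z\le m^2+m$, and $\Delta m\le\sqrt{\Delta m}\le(1+m)/\sqrt{tu}$. Next, the Poisson identity $\mathbb E[N(x+1-N)\mid N\le x]=\mu tm$ can be written as $(\mu t-x+1)m+\mathbb EZ^2=x$. Combining it with $m^2\le\mathbb EZ^2\le2m^2+m$ proves (b).

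Clearly $u\le v$. For $x\le\mu t$, part (b) gives $v-u=m/t\le\sqrt{\mu/t}$. For larger $x$, use $u(t,x)\ge u(t,\lfloor\mu t\rfloor)$. ∎

### A.3. Proof of Proposition 1

We trap the optimal rate between two copies of $u$ whose clocks are shifted by $O(\log t)$.

**Step 1: Localization.** Outside any neighborhood of $\rho$, the function $f$ lies below its tangent at $\rho$ by a positive margin. We can therefore choose $I=[\rho-6\eta,\rho+6\eta]\subset(0,\lambda)$ on which $f$ is $C^3$ and $f''<0$, and such that each $q\in I$ is the unique maximizer defining $H(f'(q))$. If $\mu=\infty$, we also require $f'>0$ on $I$.

We claim that
$$\sup\{|q_x(t)-v(t,x)|:\ |v(t,x)-\rho|\le5\eta\}\to0\quad\text{as }t\to\infty,\tag{5}$$
and that $z_x(t)=f'(q_x(t))$ at these states for large $t$. Take a sequence of such states with $x/t\to\xi$. If $\xi<\infty$, Lemma 1(b) and the concavity of $F(t,\cdot)$ give $z_x(t)\to\bar f'(\xi)=f'(\min\{\xi,\mu\})$. If $\xi=\infty$, then $\mu=\rho$, and $z_x(t)\to0=f'(\mu)$ by monotonicity in $x$. This proves the claim.

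Fix $\delta=\eta/(16\lambda)$. If $\mu=\rho$, then $q_x(t)\le\mu$ because $z_x\ge0$. In this case there is also a $\gamma_0>0$ such that, for large $t$,
$$u(t,x),\ q_x(t)\in[\mu-e^{-\gamma_0t},\,\mu]\qquad\text{if }x\ge(1+\delta/2)\mu t.\tag{6}$$
Indeed, $\mu-u=\mu\Pr(N=x\mid N\le x)$. Using the constant rate $\mu$ with $x-1$ units gives
$$0\le z_x(t)\le tf(\mu)-F(t,x-1)\le tf(\mu)\Pr(N\ge x-1).$$
Chernoff's bound and $f''(\mu)<0$ now yield (6). If $\mu=\infty$, set $\gamma_0=1$.

At states $(t,x)$ and $(t,x-1)$ covered by (5), the equation $\dot z_x=H(z_x)-H(z_{x-1})$ becomes
$$\dot q_x=-G(q_{x-1},q_x),\qquad G(a,b)=\int_a^b\frac{wf''(w)}{f''(b)}\,dw.\tag{7}$$
On $I^2$, the function $G$ is Lipschitz and decreasing in $a$, and $G(a,b)=b(b-a)(1+O(|b-a|))$.

**Step 2: Barriers.** Fix a smooth function $\psi$ with $0\le\psi\le\eta/4$ and $|\psi'|\le1/2$, such that $\psi(y)=0$ for $|y-\rho|\le\eta$ and $\psi(y)=\eta/4$ for $|y-\rho|\ge2\eta$. Let $\kappa$ be a constant chosen below, let $t_1$ be sufficiently large, and put $\epsilon=e^{-\gamma_0t_1/2}$. For $\sigma\in\{1,-1\}$ and $t\ge t_1$, define
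$$\tau(t)=t-\sigma\big(\delta t_1+\kappa\log(t/t_1)\big),\qquad\chi(y)=y+\sigma(\epsilon+\psi(y)),$$
$$b_x(t)=\chi\big(u(\tau(t),x)\big),\qquad\mathcal D=\{(t,x):t\ge t_1,\ |u(\tau(t),x)-\rho|\le3\eta\}.$$
For large $t_1$, the function $\tau$ is increasing and $|\tau/t-1|\le2\delta$. By Lemma 2(c) and (5), on $\mathcal D$ we have $b_x,q_x\in I$ and
$$|q_x(t)-u(\tau(t),x)|\le4\lambda\delta=\eta/4.\tag{8}$$

Suppose $(t,x)$ and $(t,x-1)$ lie in $\mathcal D$. Write $y=u(\tau,x)$ and $j=\Delta u(\tau,x)\in[0,2/t]$. Lemma 2(a) gives $\dot b_x=-\chi'(y)\,yj\,(1-\sigma\kappa/t)$. Taylor's formula gives $G(b_{x-1},b_x)=\chi(y)\chi'(y)\,j\,(1+O(1/t))$. Hence
$$\dot b_x+G(b_{x-1},b_x)=\chi'(y)\,j\,\big[\chi(y)-y+\sigma\kappa y/t+O(1/t)\big],$$
where the implied constant is independent of $\kappa$ and $t_1$. Since $\sigma(\chi(y)-y)\ge0$, we can fix $\kappa$ so that
$$\sigma\big(\dot b_x+G(b_{x-1},b_x)\big)\ge0.\tag{9}$$

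**Step 3: Comparison.** We show that
$$\sigma\big(b_x(t)-q_x(t)\big)\ge0\quad\text{on }\mathcal D.\tag{10}$$
By (8), this holds wherever $|u(\tau,x)-\rho|\ge2\eta$. It also holds at $t=t_1$, where $\tau=(1-\sigma\delta)t_1$. To see this, put $\xi=x/t_1$ and consider two cases.

- Suppose $\xi\le(1-\sigma\delta/2)\mu$, which is always true when $\mu=\infty$. Then $\sigma(v(\tau,x)-v(t_1,x))\ge\xi\delta/4$, which is bounded away from zero. Lemma 2(c) and (5) give (10) for large $t_1$.
- Suppose $\xi>(1-\sigma\delta/2)\mu$. If $\sigma=1$, then (6) at time $\tau$ gives $b_x\ge u(\tau,x)+\epsilon\ge\mu\ge q_x$. If $\sigma=-1$, then (6) at time $t_1$ gives $q_x\ge\mu-\epsilon\ge b_x$.

We now use induction on $x$. There are no points of $\mathcal D$ with $x=0$. For fixed $x$, the times with $(t,x)\in\mathcal D$ form an interval, because $u(\tau(t),x)$ is nonincreasing in $t$. At its left endpoint, either $t=t_1$ or $u(\tau,x)=\rho+3\eta$, so (10) holds there.

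If (10) fails later, there is an interval $(t',t'']$ on which $e=\sigma(q_x-b_x)>0$, with $e(t')=0$. On this interval $|u(\tau,x)-\rho|<2\eta$, so $(t,x-1)\in\mathcal D$. By (7), (9), the induction hypothesis, and the monotonicity of $G$,
$$\dot e\le\sigma\big[G(b_{x-1},b_x)-G(q_{x-1},q_x)\big]\le\sigma\big[G(q_{x-1},b_x)-G(q_{x-1},q_x)\big]\le Ce .$$
Gronwall's inequality gives $e\le0$, a contradiction.

**Step 4: Conclusion.** Given a large $t$, take $t_1=(2/\gamma_0)\log t$. Then $\epsilon=1/t$ and $|\tau(t)-t|\le C\log t$. Suppose $|u(t,x)-\rho|\le\eta/2$. Since $|\partial_tu|\le u/t$, we have $u(\tau,x)=u(t,x)+O(\log t/t)$. In particular, $(t,x)\in\mathcal D$ and $\psi(u(\tau,x))=0$. Applying (10) with both signs proves the proposition, with $\eta/2$ in place of $\eta$. ∎

### A.4. Proof of Proposition 2

Take $\eta$ from Proposition 1, small enough that $[\rho-\eta,\rho+\eta]\subset(0,\lambda)$ and $h$ is $C^3$ on this interval. Assume $|y-\rho|\le\eta/2$. We enlarge $t_0\ge2$ as needed and take $T\ge t_0$. The symbol $m$ alone means $m_\mu(T,c)$. Differences at $x=0$ are set to zero.

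**Step 1: Concentration.** Let $Y_t=u(t,X_t)$. Compensating the sales process and using Lemma 2(a), we obtain
$$Y_t=y+M_t-\int_t^T(Q_r-Y_r)\,\Delta u(r,X_r)\,dr,\tag{11}$$
where $M$ is a martingale as $t$ decreases, with $M_T=0$. On $[t,T]$, its jumps are at most $1/t$ in size, and its predictable quadratic variation is $\int_t^TQ_r(\Delta u)^2dr\le\lambda/t$. Bernstein's inequality for martingales (see Shorack and Wellner 1986, Appendix B) gives
$$\Pr\Big(\sup_{t\le r\le T}|M_r|\ge a\Big)\le2\exp\Big(-\frac{ta^2}{2(\lambda+a/3)}\Big).$$
Thus $\|M_t\|_k\le C_kt^{-1/2}$ for every $k$ and $t\ge1$. Moreover, the event $\mathcal G_t=\{\sup_{t\le r\le T}|M_r|\le\eta/4\}$ satisfies $\Pr(\mathcal G_t^c)\le Ce^{-\gamma t}$.

Let $t\ge t_0$. Until $Y$ first leaves $[\rho-\eta,\rho+\eta]$, Proposition 1 bounds the integrand in (11) by $C\log r/r^2$. For large $t_0$, this integrates to at most $\eta/8$. Hence on $\mathcal G_t$ no exit occurs during $[t,T]$, and
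$$|Y_t-\rho|\le\eta,\qquad |Q_t-Y_t|+|Y_t-y-M_t|\le C\log t/t.\tag{12}$$
Off $\mathcal G_t$, we use $|Q_t-y-M_t|\le\lambda+|M_t|$ and the Cauchy–Schwarz inequality. This gives
$$\|Q_t-y-M_t\|_3\le C\log t/t,\qquad t_0\le t\le T.\tag{13}$$

**Step 2: Unsold inventory.** Suppose first that $\mu=\infty$. On $\mathcal G_t$ we have $X_0\le X_t\le\lambda t$, and always $X_0\le c\le\lambda T$. So $X_0$ has exponential tails, uniformly in $(T,c)$. In this case put $\beta\equiv0$.

Now suppose $\mu=\rho$. By Lemma 2(a) and Dynkin's formula,
$$\mathbb E\,m_\mu(t,X_t)=m+\mathbb E\int_t^T(Y_r-Q_r)\,\Delta m_\mu(r,X_r)\,dr,\qquad0\le t\le T.\tag{14}$$
Put $A(t)=1+\mathbb E\,m_\mu(t,X_t)$. Recall that $0\le\Delta m_\mu\le1$ and $|Y_r-Q_r|\le\lambda$. For $r\ge t_0$, Lemma 2(b) and (12) give
$$\mathbb E\,\Delta m_\mu(r,X_r)\le\frac{CA(r)}{\sqrt r},$$
$$\mathbb E\big[|Y_r-Q_r|\,\Delta m_\mu(r,X_r)\big]\le\frac{C\log r}{r}\,\mathbb E\,\Delta m_\mu(r,X_r)+Ce^{-\gamma r}.$$
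Therefore $A(t)\le C+m+C\int_t^Tr^{-3/2}(\log r)A(r)\,dr$ for $t\ge t_0$. Gronwall's inequality gives $A(t)\le C(1+m)$, and so
$$\mathbb E\,\Delta m_\mu(r,X_r)\le C\beta(r),\qquad\beta(r)=\min\{1,(1+m)/\sqrt r\}.$$
Now take $t=0$ in (14), where $m_\mu(0,x)=x$. We obtain
$$|\mathbb EX_0-m|\le C+C\int_2^\infty\beta(r)\frac{\log r}{r}\,dr\le C\log^2(2+m).\tag{15}$$
The final bound in (15) also holds when $\mu=\infty$.

**Step 3: Expansion.** Let $\tilde h(q)=h(q)-h(y)-h'(y)(q-y)$. Expected sales equal $c-\mathbb EX_0$, and $c-Ty=m$. Thus
$$\mathbb E\int_0^Th(Q_t)\,dt=Th(y)+h'(y)(m-\mathbb EX_0)+\int_0^T\mathbb E\,\tilde h(Q_t)\,dt.\tag{16}$$
By (13), $\mathbb EQ_r=y+O(\log r/r)$. Hence, for $t\ge t_0$,
$$\mathbb EM_t^2=\int_t^T\frac{\mathbb E[Q_r(1-\Delta m_\mu(r,X_r))^2]}{r^2}\,dr=y\Big(\frac1t-\frac1T\Big)+O\Big(\frac{\log t}{t^2}+\frac{\beta(t)}t\Big).$$
Since $h$ is bounded and is $C^3$ near $\rho$, we have $\tilde h(q)=\frac12h''(y)(q-y)^2+O(|q-y|^3)$ on all of $[0,\lambda]$. Combining this with (13) and the moment bounds for $M_t$ yields
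$$\mathbb E\,\tilde h(Q_t)=\tfrac12yh''(y)\Big(\frac1t-\frac1T\Big)+O\Big(\frac{\log t}{t^{3/2}}+\frac{\beta(t)}t\Big).\tag{17}$$
The error integrates over $[t_0,T]$ to $O(\log(2+m))$, and the interval $[0,t_0]$ contributes $O(1)$. Equations (15)–(17) prove (3).

**Step 4: Convergence when $\mu=\infty$.** Fix $t\ge t_0$, and consider two auxiliary inventory processes started at $(T,c)$.

- The process $X^\circ$ has sales rate $x/r$ in state $(r,x)$. Its $c$ sales occur at independent uniform times, so $X^\circ_t\sim\mathrm{Bin}(c,t/T)$. This law converges to $\mathrm{Pois}(\rho t)$.
- The process $X'$ has rate $q_x(r)$ when $|x/r-\rho|\le\eta$, and rate $x/r$ otherwise. It can be coupled with $X$ so that the two agree on $[t,T]$ on the event $\mathcal G_t$.

The relative entropy of a point process with intensity $a$ with respect to one with intensity $b$ is $\mathbb E\int(a\log(a/b)-a+b)$, which is at most $\mathbb E\int(a-b)^2/b$. By Proposition 1, the relative entropy of $X'$ with respect to $X^\circ$ on $[t,T]$ is at most $C\log^2t/t$. Pinsker's inequality gives
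$$\limsup_{T\to\infty,\ c/T\to\rho}\big\|\mathrm{law}(X_t)-\mathrm{Pois}(\rho t)\big\|_{TV}\le C\log t/\sqrt t .$$
For any fixed $r\le t$, the law of $X_r$ is the image of the law of $X_t$ under a Markov kernel that does not depend on $(T,c)$. Since $t$ can be arbitrarily large, the laws of $X_r$ are Cauchy in total variation.

Consequently, $\mathbb E\,\tilde h(Q_r)$ converges for each $r$. By Step 2, $\mathbb EX_0$ converges as well. From (16),
$$R=-h'(y)\,\mathbb EX_0-\tfrac12yh''(y)\Big(1-\frac1T\Big)+\int_0^T\Big[\mathbb E\,\tilde h(Q_t)-\tfrac12yh''(y)\Big(\frac1t-\frac1T\Big)\mathbf 1_{\{t\ge1\}}\Big]dt .$$
By (17) with $\beta\equiv0$, the integrand has an integrable bound that does not depend on $(T,c)$. Dominated convergence completes the proof. ∎

### A.5. Proof of Theorem 1

Regularity of $g$ at $\rho<\hat q$ implies $g'(\rho)>0$. The tangent inequality at $q=0$ reads $\rho^2P'(\rho)<0$. Hence $U=2f_{1/2}$ is regular at $\rho$, with slope $P(\rho)>0$. Regularity with positive slope is preserved by convex combinations. It therefore holds for $f_\pi$ throughout $[\pi_0,1]$, where $\pi_0=1/2$ or $\pi_0$ is as in part 3.

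Proposition 2, applied with $h=g$ and $h=s$, shows that the translated points converge. In particular, $D$ converges.

For $\pi<\pi'$, put $a=V_{\pi'}-V_\pi$ and $b=S_\pi-S_{\pi'}$. Optimality at $\pi$ and at $\pi'$ gives $\pi(a+b)\le b\le\pi'(a+b)$. Thus $a,b\ge0$, and the chord between the two points has length $(a+b)\,\omega(\tilde\pi)$ for some $\tilde\pi\in[\pi,\pi']$, where $\omega(\pi)=\sqrt{\pi^2+(1-\pi)^2}$. The length of the segment is therefore
$$\int_{\pi_0}^1\omega(\pi)\,d(V_\pi-S_\pi).$$
After translation, the monotone integrators converge at every point, including the endpoints. Integration by parts and bounded convergence show that the length has a finite limit.

It remains to show that $D_\infty>0$. Apply (2) with objective $U$ to the firm's policy, so that the left side equals $D$. The firm has $Q_t\le\hat q$, and the planner's marginal value is at most $tU(\lambda)$. The bracket in (2) is nonnegative and is at least
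$$U(\lambda)-U(\hat q)-\lambda tU(\lambda).$$
This exceeds a positive constant on a fixed interval $[0,t_*]$. Hence $D\ge\gamma\Pr(X_0\ge1)$.

Choose a fixed $t\ge t_0$ such that $\Pr(\mathcal G_t)\ge1/2$ under the firm's policy. On $\mathcal G_t$ we have $X_t\ge1$, and no further sale occurs with conditional probability at least $e^{-\lambda t}$. Thus $D\ge\gamma e^{-\lambda t}/2$ for all large systems. Finally, (4) gives $D_\infty\le L_\infty$. ∎

### A.6. Proof of Theorem 2

All quantities are bounded when $T$ is bounded, so we may take $T$ large. For the firm, apply Proposition 2 with $\rho=\mu=\hat q$ and $y=(c-m)/T$. By Lemma 2(c), there is an $\eta'>0$ such that it applies whenever $c/T\ge\hat q-\eta'$. As in Section A.5, $U$ is regular at $\hat q$ with positive slope. For the planner, Proposition 2 therefore applies with $\mu=\infty$ when $c/T$ is near $\hat q$.

Subtract the two expansions for $h=s$ and for $h=g$. The function $q\mapsto qh''(q)$ is Lipschitz on the relevant interval, so the logarithmic terms differ by $O(m\log T/T)$. Since $m\le\lambda T$ and $\log T\le\log(2+m)+T/(2+m)$, this difference is $O(\log(2+m))$. This proves the formulas for $\Gamma_S$ and $\Gamma_V$. The formula for $D$ follows from $U=g+s$.

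Under the additional assumptions, $U$ is regular on $(0,\lambda)$ and $g$ is regular on $(0,\hat q]$. By a finite covering, the planner's expansion is uniform on any compact set $\mathcal K$. The argument above then handles $c/T\ge\hat q-\eta'$.

For $c/T\le\hat q-\eta'$, Lemma 2(b) shows that $m$ is bounded. Another finite covering shows that the firm satisfies (3) uniformly with $\mu=\infty$. Both sides of each formula are then $O(1)$. ∎

### A.7. Proof of Corollary 1

If $c/T\to\hat q$, then Lemma 2(c) gives $m/T\to0$, and the upper bound on $x$ in Lemma 2(b) forces $m\to\infty$. We have $g'(\hat q)=0$ and $s'(\hat q)=\hat p$. Theorem 2 therefore gives $\Gamma_S\sim\hat pm$ and $\Gamma_V=o(m)$, and (4) gives $L\sim D\sim\hat pm$.

Part 1 follows from the central limit theorem and the uniform integrability of the standardized Poisson variables. If $\hat qT-c\gg\sqrt T$ and $c/T$ is bounded away from zero, Lemma 2(b) gives $m\sim c/(\hat qT-c)$. This proves part 2.

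By Step 1 of Section A.3, $g$ is regular at every $\rho<\hat q$ that is close enough to $\hat q$. Let $c/T\to\rho$, so that $m\to m_*=\rho/(\hat q-\rho)$. Theorem 2 gives
$$\lim\Gamma_S=s'(\rho)m_*+O(\log^2m_*),\qquad\lim\Gamma_V=-g'(\rho)m_*+O(\log^2m_*).$$
Since $g'(\rho)m_*=O(1)$ and $s'(\rho)m_*=\hat p\hat q/(\hat q-\rho)+O(1)$, the last claim follows from (4). ∎

### A.8. Proof of Proposition 3

For the firm's policy, define the probability measure $\nu_T(B)=T^{-1}\mathbb E\int_0^T\mathbf 1_{\{Q_t\in B\}}dt$ on $[0,\lambda]$. Let $\nu$ be any weak limit point. Its mean $\bar\nu$ is at most $\rho$, and Lemma 1(b) gives
$$\bar g(\rho)=\int g\,d\nu\le\int\bar g\,d\nu\le\bar g(\bar\nu)\le\bar g(\rho).$$

Suppose $\bar g$ is not affine on any neighborhood of $\rho$. Then $\bar\nu=\rho$, since otherwise $\bar g$ would be constant on $[\bar\nu,\infty)$. Equality in Jensen's inequality now forces $\nu$ to be the point mass at $\rho$. The same argument applies to the planner, because $U$ is strictly concave. Hence $\Gamma_V$ and $\Gamma_S$ are $o(T)$, and so is $L$ by (4).

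Suppose instead that $\bar g$ is affine with slope $a$ on an open interval $J\subset(0,\lambda)$ containing $\rho$. Let $q\in J$ maximize $g(q)-zq$ for some $z\ge0$. The line of slope $z$ through $(q,g(q))$ dominates $\bar g$ and touches it at $q$, so $z=a$. By Lemma 1(a), for each $x$ the equality $z_x(t)=a$ holds for at most one $t$. Thus $\nu_T(J)=0$, and $\nu(J)=0$ because $J$ is open.

Since $U$ is strictly increasing and strictly concave, every limit point satisfies $\int U\,d\nu<U(\rho)$. The planner's welfare divided by $T$ tends to $U(\rho)$. By compactness, $\liminf D/T>0$, and (4) completes the proof. ∎

## References

Abdallah T, Reed J (2026) Regime-dependent approximations for the single-item dynamic pricing problem. *Oper. Res.*, doi:10.1287/opre.2025.1656.

Abhishek V, Hajek B (2010) Efficiency loss in revenue optimal auctions. arXiv:1005.1121.

Aggarwal G, Goel G, Mehta A (2009) Efficiency of (revenue-)optimal mechanisms. arXiv:0906.1019.

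Arlotto A, Kuo Y-T, Xie X (2026) Reoptimization in the dynamic and stochastic knapsack problem: From near-optimality to distributional equivalence. arXiv:2611.37827.

Atar R, Reiman MI (2012) Asymptotically optimal dynamic pricing for network revenue management. *Stochastic Systems* 2(2):232–276.

Chen N, Gallego G (2019) Welfare analysis of dynamic pricing. *Management Sci.* 65(1):139–151.

Crandall MG, Majda A (1980) Monotone difference approximations for scalar conservation laws. *Math. Comp.* 34(149):1–21.

Ekbatani F (2026) Dynamic run-out pricing for perishable goods. arXiv:2610.17416.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40(8):999–1020.

Jasin S (2014) Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* 62(5):1168–1178.

McAfee RP, te Velde V (2008) Dynamic pricing with constant demand elasticity. *Production Oper. Management* 17(4):432–438.

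Seksenbayev A (2018) Refined asymptotics in the online selection of an increasing subsequence. arXiv:1808.06300.

Shorack GR, Wellner JA (1986) *Empirical Processes with Applications to Statistics* (Wiley, New York).

Wang Y, Wang H (2022) Constant regret resolving heuristics for price-based revenue management. *Oper. Res.* 70(6):3538–3557.
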